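# Size Bounds for Mixed-Binary Formulations of Buyer Coalition Formation with a Fixed Number of Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers who pool their orders obtain wholesale prices. Dávila-Gálvez, Labbé, Marianov, Ordóñez and Semet gave mixed-binary formulations and a Benders decomposition for assigning bundles to such buyers. We ask how small a formulation can be for a fixed number $K\ge2$ of products and $n$ buyers, if its constraints do not depend on the reservation prices. We construct markets with linear prices and bundles of at most two products in which every exact formulation with $d$ binary variables and $m$ inequalities satisfies $2^d(m+1)\ge n^{K-o(1)}$. After a fixed charge is added, the same bound holds for formulations with any finite approximation guarantee. Dynamic programming gives size $O(n^{K+1})$ for every market. When each buyer has exactly two options, the lower bound still holds and we give a linear program of size $O(n^K)$, so the exponent for this class is exactly $K$.

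*Keywords:* Coalition formation, MIP, extended formulations, lower bounds

## 1. Introduction

On a group-buying platform, the unit price of a product falls as more customers order it. A coordinator who knows the customers' reservation prices assigns bundles so as to maximize the total surplus. This is the Combinatorial Coalition Formation (CCF) problem.

Dávila-Gálvez et al. [5] model CCF by two mixed-binary programs: (GPF) for generic price functions and (SPF) for step functions. Their experiments involve at most 15 products and up to 1000 buyers, and many instances remain unsolved after an hour. It is natural to look for a formulation that takes advantage of the small number of products. NP-hardness does not exclude one, since dynamic programming solves CCF in polynomial time for every fixed number $K$ of products. That algorithm, however, visits on the order of $n^K$ possible order vectors.

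We show that, in the worst case, no linear or mixed-binary reformulation with constraints independent of the reservation prices avoids this enumeration. The result needs no complexity assumption.

### 1.1. Related work

CCF with bundle reservation prices was studied by Li, Sycara and Scheller-Wolf [12]. In [5], it is shown to be NP-hard even for singleton bundles, with the number of products as part of the input. We know of no earlier bound on the size of its formulations when that number is fixed.

For one product, the convex hull of (GPF) is the cardinality indicating polytope of [11]. Its extension complexity is $\Theta(n\log n)$ [10, 14]. The upper bound uses sorting networks, following Goemans [9]. Formulations derived from dynamic programs are treated in [13].

Our lower bounds use the covering method of Yannakakis [18], in the formulation model of [2, 4]. The test inequality is an adaptation of the unique disjointness inequality of Fiorini et al. [7]. As in [4], we draw an instance at random after the formulation has been fixed. Recent results give lower bounds that are exponential in the dimension [15] and lower bounds on the number of integer variables [3, 16]. They concern other problems and do not determine the degree of a polynomial bound.

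The closest parameterized result is that of Gajarský, Hliněný and Tiwary [8]. They prove a bound $N^{\Omega(K)}$ for a polytope that encodes $K$ variables with $N$ values each. Their encoding has $N^2$ coordinates for each pair of variables. A market with $n$ buyers has only $O(n)$ reservation prices, so a direct embedding needs $N=O(\sqrt n)$ and cannot give an exponent above $K/2$.

### 1.2. Our contribution

We measure a formulation with $d$ binary variables and $m$ inequalities by its size $2^d(m+1)$. Table 1 gives our bounds on the smallest size of an exact formulation.

| Markets with at most $n$ buyers | Lower bound | Upper bound |
|---|---|---|
| Model of [5] | $n^{K-o(1)}$ | $O(n^{K+1})$ |
| Model of [5], singleton bundles | $n^{K-1-o(1)}$ | $O(n^{K+1})$ |
| Two options per buyer | $n^{K-o(1)}$ | $O(n^K)$ |
| Each buyer must buy one of two products, $K\ge3$ | $n^{K-1-o(1)}$ | $O(n^{K-1})$ |

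*Table 1: Worst-case size for fixed $K\ge2$. The first two upper bounds are the standard dynamic program.*

The lower bounds hold for the regular price steps used in the experiments of [5], with the number of steps in place of $n$. They rest on two ideas. First, the savings from a linear discount can cancel the effect of decreasing reservation prices exactly, which leaves a whole grid of optimal configurations. Second, on this grid we use tests that depend only on differences of coordinates and are defined by random Bohr sets. Such tests need only $O(N)$ buyers.

We also extend the main bound to approximate formulations, using a market with fixed charges, and we bound the size of the search trees of the methods in [5].

### 1.3. Outline of paper

Section 2 defines formulations and constructs the hard markets. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 states what remains open.

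## 2. Problem definition and formulations

### 2.1. Problem description

We identify a bundle with its incidence vector in $\{0,1\}^K$ and write $e_k$ for the unit vectors. A *market* consists of $n$ buyers, a nonempty option set $\mathcal O_j\subseteq\{0,1\}^K$ for each buyer $j$, and a positive non-increasing unit price function $p_k$ for each product $k$.

A market is *standard* if every $\mathcal O_j$ contains $0$, the option of buying nothing. This is the model of [5]. A market is *two-option* if $|\mathcal O_j|=2$ for every $j$, where $0$ may or may not be one of the two.

A *configuration* $y$ selects $y_j\in\mathcal O_j$ for every buyer. Its *order vector* is $z=\sum_jy_j$. Given reservation prices $r_j(b)\ge0$ with $r_j(0)=0$, its surplus is
$$v_r(y)=\sum_j r_j(y_j)-\sum_k z_k\,p_k(z_k).$$
The optimal surplus is denoted by $v_r^*$. Asymptotic notation always refers to fixed $K$.

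### 2.2. Size of a formulation

A *formulation* of a market consists of:

- a polyhedron $Q$, described by $m$ inequalities and any number of equations, with $d$ variables declared binary;
- a mixed-binary point $\xi_y\in Q$ for every configuration $y$;
- for every $r$, an affine function $\omega_r$ such that $\omega_r(\xi_y)=v_r(y)$ for all $y$.

Let $\bar v_r$ be the supremum of $\omega_r$ over the mixed-binary points of $Q$. The formulation is *exact* if $\bar v_r=v_r^*$ for all $r$. Its *size* is $2^d(m+1)$.

The polyhedron may depend on the price functions in any way, and it may have any number of continuous variables. The models (GPF) and (SPF) of [5] are exact formulations in this sense.

The following lemma is the covering argument of [18], applied to each value of the binary variables.

**Lemma 1.** *A formulation of size $S$ yields a family $\mathcal R$ of at most $S$ sets of configurations with the following property. For every $r$ and every $V\ge\bar v_r$, each configuration with $v_r(y)<V$ lies in a set of $\mathcal R$ on which $v_r<V$ throughout.*

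*Proof.* Let $\ell_1,\dots,\ell_m$ be the slacks of the inequalities, and let $\ell_0=1$. For $\beta\in\{0,1\}^d$, let $Q_\beta$ be the part of $Q$ where the binary variables equal $\beta$. Define
$$R_{\beta,i}=\{y:\ \xi_y\in Q_\beta,\ \ell_i(\xi_y)>0\},\qquad 0\le i\le m.$$
Suppose that $v_r(y)<V$ and $\xi_y\in Q_\beta$. By Farkas' lemma, $V-\omega_r=\sum_i\lambda_i\ell_i$ on $Q_\beta$ for some $\lambda\ge0$. Some term $\lambda_i\ell_i(\xi_y)$ is positive. Then $y\in R_{\beta,i}$, and $v_r<V$ on all of $R_{\beta,i}$. □

### 2.3. A family of hard markets

Fix integers $K\ge2$, $N\ge2$ and $s\ge1$, and put $H=2sN$. A *ladder* for a pair of options $(b,b')$ is a group of $2H$ buyers, numbered $-H+1,\dots,H$, each with option set $\{b,b'\}$. We identify the ladder with its direction $\alpha=b-b'$. We use two markets.

- The **pair market** has ladders $(e_k,0)$ for all $k$, and $(e_k,e_l)$ and $(e_k+e_l,0)$ for all $k<l$. Put $D=K$ and $h=2K-1$.
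- The **singleton market** has ladders $(e_k,e_l)$ for all $k<l$. Put $D=K-1$ and $h=K$.

Both are two-option markets with $n\le4K^2sN$ buyers. Their *standard versions* are obtained by adding $0$ to every option set. All products have the price function
$$p(z)=4n-s\lfloor z/s\rfloor ,\qquad 0\le z\le n. \tag{1}$$
It has equal steps of length $s$, and it is linear when $s=1$.

If $H+u_\alpha$ buyers of ladder $\alpha$ take their first option and the others take their second, the order vector is
$$z=z^0+w,\qquad w=\sum_\alpha u_\alpha\alpha,$$
where $z^0$ is a fixed order vector whose entries are multiples of $s$. The configuration is *sorted* if, in each ladder, the first option is taken exactly by the buyers $i\le u_\alpha$.

Let $E$ be the span of the directions. The matrix $\sum_\alpha\alpha\alpha^{\mathsf T}$ equals $(2K-1)I$ in the pair market and $KI-\mathbf 1\mathbf 1^{\mathsf T}$ in the singleton market. In both cases it acts on $E$ as multiplication by $h$. Expanding the squares therefore gives
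$$\Delta(u):=h\sum_\alpha u_\alpha^2-|w|^2=\frac1h\sum_\alpha(hu_\alpha-\alpha\cdot w)^2. \tag{2}$$
Thus $\Delta(u)$ is a nonnegative integer. It vanishes if and only if there is an $x\in\mathbb R^K$ with $u_\alpha=\alpha\cdot x$ for all $\alpha$. For the "if" part, project $x$ onto $E$; then $w=hx$.

We view $\mathbb Z^D$ as a subset of $\mathbb Z^K$, appending a zero in the singleton market. For $k\le D$, let $\alpha_k$ be $e_k$ in the pair market and $e_k-e_K$ in the singleton market. When $\Delta(u)=0$, we can take $x\in\mathbb Z^D$, with $x_k=u_{\alpha_k}$.

Let $T=\{0,\dots,N-1\}^D$. For $t\in T$, let $y^t$ be the sorted configuration with $u_\alpha=s\,\alpha\cdot t$. It exists because $|s\,\alpha\cdot t|\le H$.

#### 2.3.1. Example

In the singleton market with three products, write $u_{kl}$ for the level of ladder $(e_k,e_l)$. Then
$$\Delta(u)=(u_{12}+u_{23}-u_{13})^2 .$$
The reservation prices below make $-\Delta$ the main term of the surplus. Every optimal configuration will then satisfy $u_{13}=u_{12}+u_{23}$. A small change of the reservation prices can reward any set of values of $u_{12}$, $u_{23}$ or $u_{13}$.

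#### 2.3.2. Reservation prices

For a tuple $A=(A_1,\dots,A_D)$ of subsets of $\mathbb Z$ and for $t\in\mathbb Z^D$, define
$$\sigma_A(t)=1-\#\{k:\ t_k\in A_k\}+\#\{k<l:\ t_k-t_l\in A_k-A_l\}.$$
Here $A_k-A_l=\{a-a':a\in A_k,\ a'\in A_l\}$. If the first count equals $c$, the second is at least $\binom c2$. Hence $\sigma_A(t)\ge1-c+\binom c2\ge0$.

**Lemma 2.** *Take either market, in its two-option or its standard version. For every $A$, there are reservation prices $r=r^A$ and a number $V_A$ such that:*

1. *$v_r(y)\le V_A$ for every configuration $y$;*
2. *$v_r(y^t)=V_A-\sigma_A(t)/K^2$ for every $t\in T$;*
3. *each $y^t$ has the largest surplus among the configurations with its order vector.*

*If all $A_k$ are empty, every $y^t$ is optimal.*

*Proof.* Put $\varepsilon=1/K^2$ and $\pi=4n\mathbf 1-2z^0$. Define functions $g_\alpha$ on $\mathbb Z$ as follows:

- $g_{\alpha_k}$ is the indicator of $sA_k$;
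- for $k<l\le D$, $g_{e_k-e_l}$ is minus the indicator of $sA_k-sA_l$;
- all other $g_\alpha$ are zero.

Let
$$\gamma_\alpha(i)=(\pi\cdot\alpha)\,i-hi^2+\varepsilon g_\alpha(i).$$
Its second differences are at most $-2h+4\varepsilon<0$. Give buyer $i$ of ladder $(b,b')$ reservation prices with
$$r(b)-r(b')=\gamma_\alpha(i)-\gamma_\alpha(i-1).$$
If $b'\ne0$, take $r(b')=M$ for a large constant $M$. The case $b'=0$ occurs only in the pair market. There $\pi\cdot\alpha\ge2n$ and $h(2i-1)<2HK^2=n$, so $r(b)>0$.

Consider first the two-option version. By concavity, ladder $\alpha$ contributes at most a constant plus $\gamma_\alpha(u_\alpha)$ to the reservation prices, with equality in a sorted configuration. By (1), the total cost is a constant plus
$$\pi\cdot w-|w|^2+\tau(z),\qquad\text{where }\ \tau(z)=\sum_k z_k\,(z_k\bmod s)\ge0 .$$
Subtracting and using (2), we get, for a constant $V_0$,
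$$v_r(y)\le V_0-\Delta(u)-\tau(z)+\varepsilon\,G(u),\qquad G(u)=\sum_\alpha g_\alpha(u_\alpha), \tag{3}$$
with equality for sorted configurations. Set $V_A=V_0+\varepsilon$.

For $y^t$ we have $\Delta=\tau=0$ and $G=1-\sigma_A(t)$. This proves 2.

We always have $-\binom D2\le G\le D$, and $\varepsilon\big(D+\binom D2\big)<1$. Hence a configuration with $\Delta\ge1$ is worse than every $y^t$. If $\Delta=0$, then $u_\alpha=\alpha\cdot x$ with $x\in\mathbb Z^D$, so $G=1-\sigma_{sA}(x)\le1$. This proves 1.

When $\Delta=0$, the order vector determines $u$ by (2). So (3) also proves 3. If all $A_k$ are empty, then $G=0$, and the last claim follows from (3).

In the standard version, a buyer with $b'\neq0$ who buys nothing forgoes the amount $M$. For large $M$, any such configuration is worse than every $y^t$, so all claims remain true. □

## 3. Lower bounds

### 3.1. A covering bound

Define
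$$B_D(N)=N^D\,2^{-13D^2\sqrt{\log_2N}} .$$
For fixed $D$, this is $N^{D-o(1)}$. The next proposition is the main step. It uses two standard facts about Bohr sets, a pigeonhole bound and Parseval's identity (see [17, Ch. 4]); both are derived in the proof.

**Proposition 1.** *Let $\mathcal R$ be a family of subsets of $T$. Suppose that, for every $A$, the set $\{t\in T:\sigma_A(t)>0\}$ is a union of members of $\mathcal R$. Then $|\mathcal R|\ge B_D(N)$.*

*Proof.* Let $\lambda=\sqrt{\log_2N}\ge1$ and $q=\lceil\lambda\rceil$. For a point of the torus $(\mathbb R/\mathbb Z)^q$, let $\|\cdot\|$ be the largest distance of a coordinate from $0$. Draw $\theta_1,\dots,\theta_D$ independently and uniformly from this torus.

Call an integer $x$ *$k$-small* if $\|x\theta_k\|\le1/18$, and *$k$-large* if $\|x\theta_k\|>1/6$. Call a vector $k$-small if all its coordinates are. Define
$$A_k=\{x\in\mathbb Z:\ x\text{ is }k\text{-large, and }l\text{-small for every }l\ne k\}.$$

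- *Values of $\sigma_A$.* We claim that, if $t$ is $l$-small for every $l\ne k$, then
$$\sigma_A(t)=\begin{cases}0&\text{if }t_k\text{ is }k\text{-large},\\ 1&\text{otherwise.}\end{cases} \tag{4}$$
For $i\ne j$, any $x\in A_i-A_j$ satisfies $\|x\theta_l\|>1/6-1/18=1/9$ for both $l=i$ and $l=j$. One of these two indices, say $l$, differs from $k$, and $\|(t_i-t_j)\theta_l\|\le1/9$. So no pair is counted in $\sigma_A(t)$. Also, $t_l\notin A_l$ for $l\ne k$, and $t_k\in A_k$ exactly when $t_k$ is $k$-large. This proves (4).

- *Many points must be covered.* Let $X$ be the set of $t\in T$ that are $l$-small for every $l$. By (4), $\sigma_A=1$ on $X$. Divide $(\mathbb R/\mathbb Z)^{qD}$ into $18^{qD}$ boxes of side $1/18$. One box contains $(x\theta_1,\dots,x\theta_D)$ for at least $N18^{-qD}$ values $x\in\{0,\dots,N-1\}$. Subtracting the least of these values gives equally many integers in $\{0,\dots,N-1\}$ that are $l$-small for every $l$. Thus, for every choice of the $\theta_l$,
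$$|X|\ge N^D18^{-qD^2}. \tag{5}$$

- *A large fixed set is likely to contain a $k$-large element.* Let $P\subset\mathbb Z$ be finite and nonempty, and let $\varphi$ be uniform in $\mathbb R/\mathbb Z$. If every $x\varphi$ with $x\in P$ is within $1/6$ of $0$, then $\big|\sum_{x\in P}e^{2\pi\mathrm i x\varphi}\big|\ge|P|/2$. The mean square of this sum is $|P|$, so the event has probability at most $4/|P|$. The $q$ coordinates of $\theta_k$ are independent, and therefore
$$\Pr[P\text{ has no }k\text{-large element}]\le(4/|P|)^q. \tag{6}$$

- *Each usable set covers few points.* For $R\in\mathcal R$ and $k\le D$, let
$$P_k(R)=\{t_k:\ t\in R,\ t\text{ is }l\text{-small for every }l\ne k\}.$$
This set does not depend on $\theta_k$. Put $\mu=4(D|\mathcal R|)^{1/q}$. Condition on the $\theta_l$ with $l\ne k$ and apply (6). The probability that $P_k(R)$ has more than $\mu$ elements, none of them $k$-large, is less than $1/(D|\mathcal R|)$. By the union bound, we can fix $\theta_1,\dots,\theta_D$ so that this happens for no pair $(R,k)$.

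  Now suppose that $\sigma_A>0$ on $R$. By (4), no element of $P_k(R)$ is $k$-large, so $|P_k(R)|\le\mu$ for every $k$. Since $R\cap X\subseteq P_1(R)\times\dots\times P_D(R)$, we obtain $|R\cap X|\le\mu^D$.

The set $X$ is covered by members of $\mathcal R$ on which $\sigma_A>0$. With (5), this gives
$$N^D\le|\mathcal R|\cdot4^D\,(D|\mathcal R|)^{D/q}\,18^{qD^2}.$$
We may assume $|\mathcal R|\le N^D$, so that $D|\mathcal R|\le N^{2D}$. Since $\lambda\le q\le2\lambda$, the last three factors are at most $2^{2D^2\lambda}$, $2^{2D^2\lambda}$ and $2^{9D^2\lambda}$, respectively. □

### 3.2. Exact formulations

**Theorem 1.** *Let $K\ge2$, $N\ge2$ and $s\ge1$. Every exact formulation of the pair market has size at least $B_K(N)$. Every exact formulation of the singleton market has size at least $B_{K-1}(N)$. Both bounds hold for the two-option and the standard versions.*

*Proof.* Take the family given by Lemma 1 and replace each set $R$ by $\{t\in T:y^t\in R\}$. The resulting family does not depend on $A$. By Lemma 2 and exactness, $\bar v_r\le V_A$ for $r=r^A$. Moreover, $v_r(y^t)<V_A$ exactly when $\sigma_A(t)>0$. Hence the family satisfies the hypothesis of Proposition 1. □

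For $s=1$, we have $n=\Theta(N)$, and the bounds read $n^{K-o(1)}$ and $n^{K-1-o(1)}$. For any $s$, the price function has $L=\Theta(N)$ steps, and they read $L^{K-o(1)}$ and $L^{K-1-o(1)}$. In particular, for $s=1$, an exact formulation of the pair market with $O(n^c)$ inequalities needs at least $(K-c-o(1))\log_2n$ binary variables.

**Remark 1.** The proof uses the identity $\omega_r(\xi_y)=v_r(y)$ only for $y=y^t$. By part 3 of Lemma 2, Theorem 1 therefore remains true if the identity is required only for configurations that are best for their order vector. This weaker model lets the objective coefficients solve the assignment subproblem at no cost.

In that model, every market has an exact formulation with at most $(n+1)^K$ inequalities. Take a simplex with one vertex for each attainable order vector, and give the vertex the best surplus for that vector. So, in the weaker model, the worst-case exponent over all standard markets is exactly $K$.

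### 3.3. Approximate formulations

Say that a formulation *recognizes zero surplus* if $v_r^*=0$ implies $\bar v_r\le0$. This includes every formulation that guarantees $\bar v_r\le\kappa\,v_r^*$ for all $r$, however large the finite factor $\kappa$ is.

**Theorem 2.** *For $K\ge2$ and $N\ge2$, there is a standard market with at most $4K^2N+K-1$ buyers and bundles of at most two products in which every formulation that recognizes zero surplus has size at least $B_K(N)$.*

*Proof.* Start from the standard pair market with $s=1$, and write $c(z)=zp(z)$. Fix one value of $M$ for all $A$. Only finitely many vectors $r^A$ then occur. Let $C$ bound the sum of all reservation prices in each of them. The numbers $V_A$ are also bounded, and $V_A\ge0$ because the empty configuration has surplus zero.

Add $K-1$ *connectors*, where connector $k$ has options $0$ and $e_k+e_{k+1}$. Let $\delta_k\in\{1,2\}$ be the number of connectors whose bundle contains product $k$. For $1\le z\le n+\delta_k$, let $z$ units of product $k$ cost
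$$F+c\big(\max\{z-\delta_k,0\}\big)$$
in total. For a sufficiently large fixed charge $F$, the unit price is positive and decreasing. Choose $F$ also larger than $(K-1)C$ and every $V_A$. This market does not depend on $A$.

Given $A$, keep the reservation prices $r^A$ and give each connector the reservation price $(KF-V_A)/(K-1)$. We consider two cases.

(i) All connectors buy, and the other buyers follow $y$. The surplus is $v_{r^A}(y)-V_A\le0$. For $y=y^t$, it equals $-\sigma_A(t)/K^2$.

(ii) Exactly $a\le K-2$ connectors buy, and the configuration is not empty. The connectors form a path on the products, so at least $a+1$ products are ordered. The surplus is at most
$$C+\frac{aKF}{K-1}-(a+1)F\le C-\frac F{K-1}<0 .$$

The optimal surplus is therefore zero. Apply Lemma 1 with $V=0$ to the configurations $y^t$ extended as in (i), and conclude by Proposition 1. □

### 3.4. Branching and Benders cuts

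The preceding bounds concern a formulation chosen before the reservation prices are known. For the particular formulations of [5], a midpoint argument in the spirit of [6] also covers branching rules that depend on the instance.

Consider a search tree that branches by fixing binary variables. It is *complete* if the linear relaxation at each leaf is infeasible or has value at most $v_r^*$.

**Proposition 2.** *Take the standard version of either market, with all $A_k$ empty. Every complete tree for (GPF) or (SPF) has at least $(N/2)^D$ leaves. The same holds for the Benders master problem of (SPF) with any set of Benders cuts.*

*Proof.* All $y^t$ are optimal. Suppose that $t\ne t'$ have even coordinates and that the points representing $y^t$ and $y^{t'}$ belong to the same leaf. In some ladder, their levels differ by at least two. Hence two consecutive buyers $i$ and $i+1$ take the first option in one configuration and the second option in the other. The assignment variables of these buyers are not fixed at the leaf.

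The midpoint of the two points is feasible at the leaf and has value $v_r^*$. It splits both buyers equally between their options. Move buyer $i$ entirely to the first option and buyer $i+1$ entirely to the second. The order vector is unchanged. In both formulations, the assignment variables interact with the other variables only through that vector, so the new point is feasible. Its value is $v_r^*+h$, which contradicts completeness.

There are at least $(N/2)^D$ vectors in $T$ with even coordinates. Finally, Benders cuts are implied by the linear relaxation of (SPF), so the relaxed master problem is no stronger at any leaf. □

## 4. Upper bounds

Every market has an exact linear formulation of size $O(n^{K+1})$, by the standard construction from a dynamic program [13]. Use nodes $(j,z)$ with $0\le j\le n$ and $z\in\{0,\dots,n\}^K$. For $b\in\mathcal O_j$, an arc of weight $r_j(b)$ leads from $(j-1,z)$ to $(j,z+b)$. An arc of weight $-\sum_kz_kp_k(z_k)$ leads from $(n,z)$ to a sink. Configurations correspond to paths from $(0,0)$ to the sink, and the unit flow polytope is the formulation.

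For two-option markets, we remove a factor $n$. We first sort the buyers as in [9]. We then split them recursively into odd and even positions, as in Batcher's merging network [1].

**Theorem 3.** *Consider a two-option market with arbitrary price functions. Suppose that the differences between the two options of the buyers lie in a space of dimension $D\ge2$. Then the market has an exact formulation with no binary variables and $O(n^D)$ inequalities.*

*Proof.* It suffices to find $O(n^D)$ nonnegative functions $\phi_i$ of the configuration, independent of $r$, such that every $v_r^*-v_r$ is a nonnegative combination of them [18]. Indeed, let $\xi_y$ consist of the assignment variables, the total cost and the values $\phi_i(y)$. Let $Q$ be the affine hull of the points $\xi_y$, intersected with the inequalities $\phi_i\ge0$. Let $\omega_r$ be the sum of the reservation prices minus the cost. The identity $v_r^*-\omega_r=\sum_i\lambda_i\phi_i$ extends to the affine hull, so $\omega_r\le v_r^*$ on $Q$.

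Group the buyers into at most $4^K$ classes according to their pair of options $(b_j,b_j')$, listed in a fixed order. Put $\alpha_j=b_j-b_j'$ and $\rho_j=r_j(b_j)-r_j(b_j')$. Let $x_j\in\{0,1\}$ indicate the choice of $b_j$, and let $w=\sum_jx_j\alpha_j$. Then
$$v_r(y)=\rho\cdot x-c_r(w),$$
where $c_r(w)$ is the total cost minus $\sum_jr_j(b_j')$. Let $\hat x$ and $\hat\rho$ be obtained by sorting $x$ and $\rho$ in non-increasing order within each class.

- *Sorting.* In each class, use a sorting network with $O(n\log^2n)$ comparators [1]. Run it separately on $x$ and on $\rho$. A comparator that receives $(x',x'')$ and $(\rho',\rho'')$ increases the inner product by
$$(x'-x'')^+(\rho''-\rho')^++(x''-x')^+(\rho'-\rho'')^+ .$$
In each product, the first factor depends only on $y$ and the second only on $r$. Thus $\hat\rho\cdot\hat x-\rho\cdot x$ is a nonnegative combination of $O(n\log^2n)$ fixed nonnegative functions of $y$.

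- *Splitting.* Number the positions within each class consecutively. For $0\le i\le\lceil\log_2n\rceil$ and each residue modulo $2^i$, form the group of all positions, in all classes, with that residue. These groups form a binary tree. For a group $\Gamma$, define
$$w_\Gamma=\sum_{j\in \Gamma}\hat x_j\alpha_j,\qquad f_\Gamma(a)=\max\Big\{\sum_{j\in \Gamma}\hat\rho_j\chi_j:\ \chi\in\{0,1\}^\Gamma,\ \sum_{j\in \Gamma}\chi_j\alpha_j=a\Big\}.$$
The vector $w_\Gamma$ depends only on $y$, and the function $f_\Gamma$ only on $r$. At the root, $w_\Gamma=w$; write $f$ for the function there. Denoting the children of $\Gamma$ by $\Gamma'$ and $\Gamma''$, we have the telescoping identity
$$\begin{aligned}v_r^*-v_r(y)={}&\big[v_r^*+c_r(w)-f(w)\big]\\&+\sum_{\Gamma\text{ inner}}\big[f_\Gamma(w_{\Gamma'}+w_{\Gamma''})-f_{\Gamma'}(w_{\Gamma'})-f_{\Gamma''}(w_{\Gamma''})\big]\\&+\sum_{\Gamma\text{ leaf}}\Big[f_\Gamma(w_\Gamma)-\sum_{j\in \Gamma}\hat\rho_j\hat x_j\Big]+\big[\hat\rho\cdot\hat x-\rho\cdot x\big].\end{aligned}$$
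The first bracket is nonnegative because $f(w)-c_r(w)$ is the surplus of some configuration. The inner and leaf brackets are nonnegative by the definition of $f_\Gamma$.

- *Counting.* Each of these three kinds of bracket depends on $y$ only through one statistic: $w$, $(w_{\Gamma'},w_{\Gamma''})$ or $(\hat x_j)_{j\in\Gamma}$. It is a nonnegative combination of the indicators of the values of that statistic, so it remains to count the values.

  The vector $w$ takes $O(n^D)$ values. There are $O(n)$ leaves, each with at most one position per class, and hence with $O(1)$ values.

  An inner group at depth $i$ has $O(n/2^i)$ positions, so $w_{\Gamma'}$ takes $O((n/2^i)^D)$ values. Within each class, $\hat x$ is the indicator of an initial segment. Such a segment meets $\Gamma'$ and $\Gamma''$ in numbers of positions that differ by at most one. Hence $w_{\Gamma'}-w_{\Gamma''}$ takes only $O(1)$ values. Since $D\ge2$, the inner groups need
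$$\sum_i2^i\,O\big((n/2^i)^D\big)=O(n^D)$$
functions in total. □

We can always take $D=K$. If every buyer must buy one of two single products, the differences are orthogonal to $\mathbf 1$, and we can take $D=K-1$ when $K\ge3$. Theorem 1, with $s=1$ and $N=\lfloor n/(4K^2)\rfloor$, now completes Table 1 and gives the following.

**Corollary 1.** *Fix $K\ge2$. Over two-option markets with at most $n$ buyers, the worst-case minimum size of an exact formulation lies between $n^K2^{-O(\sqrt{\log n})}$ and $O(n^K)$. If $K\ge3$ and every buyer must buy one of two single products, the same holds with $K-1$ in place of $K$.*

## 5. Conclusions

For a fixed number of products, the formulations of [5] cannot be replaced by an exact mixed-binary formulation of size $O(n^{K-\epsilon})$, for any $\epsilon>0$, whose constraints are independent of the reservation prices. Linear discounts and bundles of two products already prevent it. With fixed charges, giving up exactness for a finite approximation factor does not help.

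The exponent is determined exactly for two-option markets, and for all standard markets in the weaker model of Remark 1. For standard markets in the model of Section 2.2, a factor $n^{1+o(1)}$ remains between our bounds, and a factor $n^{2+o(1)}$ when all bundles are singletons.

Two further limits should be noted. Lemma 1 covers bounded integer variables if $2^d$ is replaced by their number of joint values, but it does not cover unbounded ones. Also, Theorems 1 and 2 are asymptotic worst-case results, and their constants give no information at the instance sizes tested in [5].

## References

[1] K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

[2] G. Braun, S. Pokutta, and D. Zink. Affine reductions for LPs and SDPs. *Mathematical Programming*, 173:281–312, 2019.

[3] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018. arXiv:1712.02176.

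[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[5] S. Dávila-Gálvez, M. Labbé, V. Marianov, F. Ordóñez, and F. Semet. A mixed-integer optimization formulation for buyers formation. Preprint hal-04347339, 2023.

[6] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[8] J. Gajarský, P. Hliněný, and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics*, 248:56–67, 2018.

[9] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

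[10] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO*, pages 287–300, 2011.

[11] M. Köppe, Q. Louveaux, and R. Weismantel. Intermediate integer programming representations using value disjunctions. *Discrete Optimization*, 5(2):293–313, 2008.

[12] C. Li, K. Sycara, and A. Scheller-Wolf. Combinatorial coalition formation for multi-item group-buying with heterogeneous customers. *Decision Support Systems*, 49(1):1–13, 2010.

[13] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[14] K. Pashkovich. Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Mathematics of Operations Research*, 39(4):1330–1339, 2014.

[15] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

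[16] J. Schade, M. Sinha, and S. Weltge. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711, 2023.

[17] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[18] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
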